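# Start Too Small or Train Too Long, and Robustness Is Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Known upper bounds on the adversarial risk of Graph Neural Networks grow with the initial weights and the number of epochs. They suggest that one should start small and stop early. We compute the robustness of the trained network itself, in a model with many classes. A $T$-layer Graph Convolutional Network, linear or tanh, is trained by gradient descent on the cross-entropy of $C$ orthogonal classes, from random orthogonal weights of scale $\beta$. As $C\to\infty$, the robust radius of every node follows one explicit curve for $\exp(C^{\Omega(1)})$ epochs. At late epochs $t$ it has order

$$\min\Big\{\frac{\log t}{\beta^T},\ \Big(\frac{\beta^T}{\log t}\Big)^{\frac{T-2}{2T+4}}\Big\}.$$

From depth three on, a small initialization therefore destroys robustness, as a large one does. Attacked accuracy rises and then falls to zero while clean accuracy stays perfect, and we locate the best epoch. For linear networks, further training never repairs the damage, whereas setting the last layer to zero at initialization prevents it. We also obtain a closed-form law for wide three-layer networks with Gaussian weights.

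## 1 Introduction

Graph Neural Networks (GNNs) can be fooled by small changes to their input. Most defenses alter the graph or the message passing. Ennadir, Lutzeyer, Vazirgiannis and Bergou [1] asked how much is already decided by two ordinary choices: the initialization and the number of epochs. They bound the adversarial risk after $t$ epochs by a multiple of

$$\prod_{l=1}^T\big(2^t\|W_0^{(l)}\|+2^{t+1}\|W_*^{(l)}\|\big),$$

where $W_*$ is the limit of training. They infer that smaller initial weights give more robust models, at a possible cost in clean accuracy. In their experiments attacked accuracy peaks and then declines, and they leave the location of the peak open.

An upper bound cannot show that robustness declines, or that one initialization beats another. For that we must follow training from a random start, through the phase in which the weights grow far beyond their initial size. We do so for orthogonal classes, the standard model in the theory of neural collapse. Our main tool shows that, with many classes, the softmax only sets the speed at which the weights move along a simpler flow. We then solve that flow. Our contributions are:

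- **An exact law.** We find the robust radius at every depth, as a function of scale and epoch (Theorem 3). At large scales the risk has the order $\prod_l\|W_0^{(l)}\|$ suggested by [1]. At small scales, for $T\ge3$, the dependence is reversed.
- **The rise and fall.** We prove that attacked accuracy peaks and locate the peak (Corollary 4). For linear networks we show that the fall is permanent (Theorem 5).
- **Other initializations.** We give the law for wide Gaussian networks of depth three (Theorem 6), and an initialization that makes linear networks optimally robust from the first epoch on (Proposition 7).

## 2 Related Work

**Initialization and Robustness.** Besides [1], upper bounds that depend on the initialization appear in [2]. Lazy training is known to leave networks vulnerable [3, 4]. So do initial weights that survive outside the span of the data [5, 6], and [5] proposes a smaller initialization as the remedy. Our large-scale regime has the same cause, namely leftover randomness. Our small-scale regime does not.

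**Implicit Bias and Robustness.** Gradient flow can select non-robust two-layer ReLU networks [7, 8]. With two classes, however, deep linear networks converge to the maximum-margin classifier [9], which is the most robust linear classifier [10]. Theorem 5 shows that with many classes they can miss the optimum by a power of $C$. A link between cross-entropy, low rank and adversarial examples was proposed in [11].

**Dynamics of Deep Linear Networks.** Solving the dynamics by decoupling modes goes back to [12]. Depth favors low rank [13], and can drive norms to infinity in matrix completion [14]. Wide limits from random weights are studied in [15, 16].

The closest work is by Garrod, Keating and Thrampoulidis [17, 18], who treat the same data and loss. They diagonalize the softmax using a special Hadamard initialization. From it they show that large singular values outgrow small ones and that some trajectories become low rank. For random weights they show that large width steers the early dynamics toward neural collapse. The low-rank mechanism is thus due to these works. To our knowledge, what is new here is the solution of the cross-entropy dynamics from random weights, the resulting robustness laws, and the permanent loss of robustness with high probability.

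## 3 Graph Adversarial Robustness

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The depth is $T\ge2$, and $\top$ denotes transposition. The symbol $\asymp$ hides constants depending only on $T$.

**GNNs.** A Graph Convolutional Network (GCN) with normalized adjacency matrix $\widehat A$ computes

$$h_u^{(l)}=\phi\Big(W^{(l)}\sum_v\widehat A_{uv}h_v^{(l-1)}\Big),\qquad h_u^{(0)}=X_u .$$

The last layer omits $\phi$ and returns the logits $f(A,X)$. We assume that $\phi$ is $1$-Lipschitz and twice continuously differentiable, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi''(x)|\le2|x|$. This covers tanh and the identity. In the latter case we call the GCN linear.

**Problem Setup.** The graph is regular of fixed degree $d$, self-loops included, and every edge joins nodes of the same class. There are $C$ classes of equal size, each with the same positive number of labeled nodes. The features of a node are the prototype of its class, and the prototypes form an orthonormal basis of $\mathbb R^C$. The case $\widehat A=I$ is a fully connected network.

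All layers are trained by gradient descent on the mean cross-entropy $\mathcal L$, with learning rate $\eta$. Until Section 5 we use the scaled orthogonal scheme tested in [1], at width $C$. That is, $W_0^{(l)}=\beta O_l$ for independent uniformly random orthogonal matrices $O_l$.

We let $C\to\infty$ with $T$ fixed. For a sufficiently small constant $\kappa=\kappa(T)>0$, we work in the range

$$S=C^\kappa,\qquad S^{-1}\le\beta\le S,\qquad S^{-1}\le\eta\le1,\qquad t_{\max}=\lfloor\exp(S^{T+1})\rfloor .$$

### 3.2 Adversarial Risk and Robust Radius

We consider attacks on node features. The adversarial risk of [1] is then

$$\mathcal R_\epsilon[f]=\sup_{\|\tilde X-X\|\le\epsilon}\|f(A,\tilde X)-f(A,X)\|.$$

It changes when the logits are rescaled, so we also measure the budget needed to change a prediction.

**Definition 1 (Robust Radius).** Let $a_u$ be row $u$ of the $T$-th power of $\widehat A$. The robust radius of node $u$ is

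$$r_u=\|a_u\|\cdot\inf\{\|\tilde X-X\|:\text{ under }\tilde X\text{, some wrong logit at }u\text{ is at least the true one}\}.$$

For a linear GCN, $r_u$ is the distance from the prototype of $u$ to the complement of its decision region. Prototypes are $\sqrt2$ apart, so the best possible value of $\min_ur_u$ is $1/\sqrt2$.

## 4 On the Effect of Scale and Epochs

The law is built from one complex differential equation. Let $z(\tau,\theta)$ and $s(\tau)$ solve

$$\partial_\tau z=T|z|^{2-2/T},\quad z(0,\theta)=e^{i\theta},\qquad\qquad s'=s^{T-1},\quad s(0)=1.\tag{1}$$

Both exist until $\tau_*=1/(T-2)$, which is infinite for $T=2$, and $|z|\le s^T=z(\tau,0)$. Set

$$\mu(\tau)=\frac1\pi\int_0^\pi\operatorname{Re}z\,d\theta,\qquad \nu(\tau)=\frac1\pi\int_0^\pi|z|^2\,d\theta,\qquad \rho_T\big(\mu(\tau)\big)=\frac{\mu(\tau)}{\sqrt{2\nu(\tau)}} .$$

**Lemma 2.** *The function $\mu$ increases from $0$ to $\infty$, so $\rho_T$ is defined on $[0,\infty)$. We have $1+\mu\asymp s^{(T+2)/2}$, $\rho_T<1/\sqrt2$, and $\rho_T(M)\sim M/\sqrt2$ as $M\to0$. Moreover, for some $c_T>0$,*

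$$\rho_2(M)=\frac{M}{\sqrt{2+3M^2}},\qquad\qquad \rho_T(M)\sim c_T\,M^{-\frac{T-2}{2T+4}}\quad\text{as }M\to\infty .$$

The proof is in Appendix A. To convert epochs into the time $\tau$, define $\tau(t)$ and $M(t)$ by

$$\eta\beta^{T-2}\,t=\Theta(\tau(t)),\qquad \Theta(\tau)=\int_0^\tau\big(e^{\beta^T\mu(v)}+C-1\big)\,dv,\qquad M(t)=\mu(\tau(t)).$$

**Theorem 3.** *With probability $1-o(1)$, for all epochs $t\le t_{\max}$ and all nodes $u$,*

$$\big|r_u(t)-\rho_T(M(t))\big|\le C^{-1/7}.$$

*Up to the same error, the true logit of $u$ is $\beta^TM(t)$ and all its other logits are $0$. For a linear GCN, also $\mathcal R_\epsilon[f]=(1+o(1))\,\epsilon\,\beta^Ts(\tau(t))^T$.*

The proof is in Appendices B and C. Scale and epoch act only through $M$, the ratio of the current margin to the product of the initial norms. Shrinking $\beta$ moves a fitted network along the same curve as training it for longer.

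**Corollary 4.** *On the event of Theorem 3, the following hold at every node.*

1. *At the first epoch with $\mathcal L\le1$, we have $r_u=(1+o(1))\,\rho_T(\beta^{-T}\log C)$.*
2. *For $C^2\le t\le t_{\max}$,*
$$r_u(t)\asymp\min\Big\{\frac{\log t}{\beta^T},\Big(\frac{\beta^T}{\log t}\Big)^{\frac{T-2}{2T+4}}\Big\},$$
*and for a linear GCN*
$$\mathcal R_\epsilon[f]\asymp\epsilon\max\Big\{\beta^T,\ (\log t)^{\frac{2T}{T+2}}\beta^{-\frac{T(T-2)}{T+2}}\Big\}.$$
3. *Let $T\ge3$, and let $\tau_{\rm opt}$ maximize $\mu/\sqrt{2\nu}$. The largest radius up to epoch $t_{\max}$ is $\max\rho_T+o(1)$, whatever $\beta$ is. It is attained, up to $o(1)$, at the epoch nearest to $\Theta(\tau_{\rm opt})/(\eta\beta^{T-2})$.*

Fix $T\ge3$ and a positive budget below $\max\rho_T$, in the units of Definition 1. Attacked accuracy starts at $0$, reaches $100\%$ and returns to $0$. Clean accuracy stays at $100\%$ throughout the fall. For fixed $\beta$, the best epoch is asymptotic to $\tau_{\rm opt}C/(\eta\beta^{T-2})$. At depth two the curve is increasing, so the fall requires a third layer.

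The curve can be read as follows. Each eigenvalue $e^{i\theta}$ of $O_T\cdots O_1$ gives a mode that evolves by (1). While $M$ is small, the random initial map dominates the learned one. For $T\ge3$, the modes with $\theta$ near $0$ approach blow-up first. When $M$ is large, a fraction of order $M^{-(T-2)/(T+2)}$ of the modes supplies most of the margin. The attacker needs to cancel only the component of the input along those modes.

Training for even longer does not help.

**Theorem 5.** *Let $T\ge3$ and let the GCN be linear. With probability $1-o(1)$, the loss tends to zero, and at every epoch $t\ge t_{\max}$ all $n$ nodes are classified correctly while*

$$\frac1n\sum_ur_u(t)^2\le C^{-\kappa/(9T)} .$$

The proof is in Appendix D. The theorem includes the default choice $\beta=1$.

## 5 Generalization to Other Initializations

We next take $T=3$ and hidden width $m=k(C-1)$, for integers $k\to\infty$ with $k\le S$. All initial weights are independent $\mathcal N(0,\beta^2/m)$. Let $\beta^3M_t$ be the average true-class logit at epoch $t$.

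**Theorem 6.** *There are numbers $a=a_k$, lying between two positive absolute constants, such that the following holds for every fixed $x>0$ with probability $1-o(1)$. The sequence $M_t$ exceeds $xk^{3/2}$ at some epoch. Uniformly over nodes, and over the epochs before it first does so at which $M_t\ge1$,*

$$r_u(t)=\Big(2(1+7w)\sqrt{1+4w}\Big)^{-1/2}+o(1),\qquad w=\frac{a^2M_t^{2/3}}{k}.$$

The proof is in Appendix E. Width creates a plateau at the optimal radius, which lasts while $M_t\ll k^{3/2}$. The limiting curve then decays like $M^{-1/2}$, compared with $M^{-1/10}$ for square orthogonal layers.

In both schemes, the fall comes from the head start that randomness gives to some modes. The head start can be removed without looking at the data.

**Proposition 7.** *Initialize a linear GCN with $W_0^{(T)}=0$ and $W_0^{(l)}=\beta O_l$ for $l<T$, where the $O_l$ are arbitrary orthogonal matrices. For all $C\ge2$ and $\beta,\eta>0$, every node has $r_u(t)=1/\sqrt2$ at every epoch $t\ge1$.*

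The short proof is in Appendix F. A zero last layer was proposed in [19] to ensure convergence. Together with Theorem 5, the proposition shows that the initial value of a single layer can change the final radius by a power of $C$.

## 6 Conclusion & Limitations

In this model, initialization and training time determine robustness through a single ratio. From depth three on, that ratio has an optimal finite value. This is consistent with the upper bounds of [1], but it shows that they cannot be used to rank initializations.

The model is idealized. Classes are orthogonal and noiseless, and the graph enters only through $\|a_u\|$. The results are asymptotic in $C$, and $\kappa$ is not optimized. Signals spread over many units, so tanh operates close to its linear range. We do not treat ReLU, structural attacks, or Gaussian weights at depths other than three. We do not prove that the maximizer of $\rho_T$ is unique, and we report no experiments.

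## References

[1] S. Ennadir, J. Lutzeyer, M. Vazirgiannis, E. Bergou. If you want to be robust, be wary of initialization. NeurIPS 2024, arXiv:2510.22652.

[2] Z. Zhu, F. Liu, G. Chrysos, V. Cevher. Robustness in deep learning: the good (width), the bad (depth), and the ugly (initialization). arXiv:2209.07263.

[3] Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. arXiv:2207.00411.

[4] E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.

[5] O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783.

[6] Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210.

[7] G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347.

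[8] S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias. arXiv:2303.01456.

[9] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR 2019.

[10] F. Faghri et al. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868.

[11] K. Nar, O. Ocal, S. Sastry, K. Ramchandran. Cross-entropy loss and low-rank features have responsibility for adversarial examples. arXiv:1901.08360.

[12] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[13] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS 2019.

[14] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS 2020.

[15] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980.

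[16] B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization. arXiv:2502.02531.

[17] C. Garrod, J. Keating, C. Thrampoulidis. Diagonalizing the softmax. arXiv:2512.04006.

[18] C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.

[19] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS 2019.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[21] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML 2016.

[22] E. Meckes, M. Meckes. Concentration and convergence rates for spectral measures of random matrices. Probab. Theory Relat. Fields, 2013.

[23] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.

[24] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

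[25] Z. Bai, Y. Yin. Convergence to the semicircle law. Ann. Probab., 1988.

[26] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.

# Supplementary Material

Throughout, $K$ and $c$ denote positive constants depending only on $T$, and $P$ denotes a factor of the form $S^K$. Their values change from line to line. We choose $\kappa$ last, so that each of the finitely many factors $P$ is at most $C^{1/100}$, and we take $C$ large. Set $\zeta=C^{-1/3}$. We write $x\approx y$ when $\|x-y\|\le PC^{-1/6}$.

## A Proof of Lemma 2

By (1), $z=x+i\sin\theta$ with $x$ strictly increasing in $\tau$. Hence $\mu$ is strictly increasing and $\nu\ge\mu^2+1/2$. Since $\mu(0)=0$ and $\nu(0)=1$, we get $\rho_T<1/\sqrt2$ and the behavior at $0$.

For $T=2$ we have $x=\cos\theta\cosh2\tau+\sinh2\tau$ and $s=e^\tau$. Thus $\mu=\sinh2\tau$ and $\nu=1+3\mu^2/2$, which gives the remaining claims.

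Let $T\ge3$, $p=T/(T-2)$ and $\Delta=\tau_*-\tau$. Differentiating $|z|$ gives

$$|z|^{-1/p}=(T-2)\Big(\Delta+\int_0^\tau(1-x/|z|)\Big).$$

The integrand is nonnegative, and positive for $\theta\ne0$. By compactness, $z$ is bounded on $[0,\tau_*)\times[\theta_0,\pi]$ for each $\theta_0>0$.

For small $\theta$, the blow-up time of $z$ is

$$\int_{\cos\theta}^\infty\frac{dv}{T(v^2+\sin^2\theta)^{1-1/T}}=\tau_*+\frac{\theta^2}{6T-4}+O(\theta^4).$$

The same integral taken from $x$ is the time remaining until blow-up, and it equals $x^{-1/p}(1+O(\theta^2))/(T-2)$. Therefore, uniformly in $\tau<\tau_*$, both $x$ and $|z|$ equal

$$\Big[(T-2)\Big(\Delta+\frac{\theta^2}{6T-4}\Big)\Big]^{-p}(1+O(\theta^2)).\tag{2}$$

Substituting $\theta=v\sqrt\Delta$ and using dominated convergence, we find $\mu\sim c\Delta^{1/2-p}$ and $\nu\sim c'\Delta^{1/2-2p}$ as $\Delta\to0$. So $\mu/\sqrt{2\nu}\sim c''\Delta^{1/4}$. The claims follow from $p-\frac12=\frac{T+2}{2(T-2)}$ and $s^{-(T-2)}=(T-2)\Delta$. ∎

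## B The Softmax as a Change of Time

By rotation invariance, take the prototypes to be the standard basis. On the clean graph, all nodes of a class share their representation. With one column per class, the forward pass is

$$H_0=I,\qquad U_l=W_lH_{l-1},\qquad H_l=\phi(U_l),\qquad Z=U_T .$$

Put $B_T=G=I-\operatorname{softmax}(Z)$, with the softmax taken by columns. Put $B_l=\phi'(U_l)\circ(W_{l+1}^\top B_{l+1})$, where $\circ$ is the entrywise product. One epoch adds $(\eta/C)D_l$ to $W_l$, where $D_l=B_lH_{l-1}^\top$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. The *reference flow* is

$$V_l'=(V_T\cdots V_{l+1})^\top\,\Pi\,(V_{l-1}\cdots V_1)^\top,\qquad V_l(0)=W_l(0)/\beta .\tag{3}$$

Write $\Phi=V_T\cdots V_1$ and $F=W_T\cdots W_1$.

**Lemma 8.** *Take the orthogonal or the Gaussian initialization. Let $\tau_{\max}\le P$ and a nondecreasing $\bar s:[0,\tau_{\max}]\to[1,P]$ be deterministic, with $\int\bar s^{\,T-2}\le K\log S$. Suppose that the event $\mathcal E$ that $\|V_l(\tau)\|\le\bar s(\tau)$ for all $l$ and $\tau\le\tau_{\max}$ has probability $1-o(1)$. Then, with probability $1-o(1)$, there are numbers $\gamma_t$ and*

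$$\tau_0=0,\qquad\tau_{t+1}=\tau_t+\frac{\eta\beta^{T-2}}{e^{\gamma_t}+C-1},$$

*such that the following hold for all $t\le\exp(C^{1/5})$ with $\tau_t\le\tau_{\max}$.*

- (a) $W_l(t)\approx\beta V_l(\tau_t)$ *for all* $l$.
- (b) $\|Z(t)-\gamma_tI\|_{\max}\le\zeta$ *and* $\gamma_t\approx\beta^T\operatorname{tr}\Phi(\tau_t)/C$.
- (c) *If* $\|\Phi(\tau_t)\|_F^2\ge C/4$, *then every node has* $r_u(t)\approx(\operatorname{tr}\Phi(\tau_t))_+/(\sqrt{2C}\,\|\Phi(\tau_t)\|_F)$.

*Proof.* In the orthogonal case, condition on the determinants of the $O_l$. In both cases, a function $\psi$ of $V(0)$ that is $L$-Lipschitz in Frobenius norm satisfies

$$\Pr(|\psi-\mathbb E\psi|>x)\le2e^{-cCx^2/L^2}.$$

This is [20, Theorem 5.17] or Gaussian concentration. Now let $\psi$ be $L$-Lipschitz only on an event $\Omega$ of probability at least $1/2$, and let $\bar\psi$ be its median conditional on $\Omega$. Extend $\psi$ to an $L$-Lipschitz function. The events $\psi\ge\bar\psi$ and $\psi\le\bar\psi$ each have probability at least $1/4$, so $|\bar\psi-\mathbb E\psi|\le KL/\sqrt C$. Hence

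$$\Pr\big(\Omega\cap\{|\psi-\bar\psi|>x\}\big)\le Ke^{-cCx^2/L^2}.\tag{4}$$

We define events recursively, starting from $\Omega_{-1}=\mathcal E$. Let $\gamma_t$ and $\gamma_t'$ be medians of $Z(t)_{11}$ and $(FF^\top)(t)_{11}$ conditional on $\Omega_{t-1}$. Let $\Omega_t$ be the part of $\Omega_{t-1}$ on which, at epoch $t$, all entries of

$$Z-\gamma_tI,\qquad FF^\top-\gamma_t'I,\qquad U_l,\qquad(W_T\cdots W_{l+1})^\top\qquad(1\le l<T)\tag{5}$$

are at most $\zeta$ in absolute value. Note that $\gamma_t$ and $\tau_t$ are deterministic. Put

$$g_j=\frac{C}{e^{\gamma_j}+C-1},\qquad h_j=\frac{\eta g_j}{C}\le\frac2C,\qquad b_j=\beta\bar s(\tau_j).$$

Assume $\tau_{t+1}\le\tau_{\max}$. Then $\sum_{j\le t}h_j\le P$ and $\sum_{j\le t}h_jb_j^{T-2}\le K\log S$.

**Step 1: on $\Omega_t$, (a) holds through epoch $t+1$.** Let $j\le t$. Each entry of $G$ is $1+O(\zeta)$ times the corresponding entry of $g_j\Pi$. Bounding row and column sums gives $\|G-g_j\Pi\|\le K\zeta g_j$.

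Since $|\phi(x)-x|\le|x|^3$ and $U_l$ has $C$ columns,

$$\|H_l-U_l\|\le\zeta^2\|U_l\|_F\le C^{-1/6}\|U_l\|.$$

Likewise $|\phi'(x)-1|\le x^2$ gives $\|B_l-W_{l+1}^\top B_{l+1}\|\le C^{-1/6}\|W_{l+1}^\top B_{l+1}\|$.

Suppose that all layers have norm at most $2b_j$. Then $\|H_l\|\le Kb_j^l$ and $\|B_l\|\le Kg_jb_j^{T-l}$. Also $D/g_j$ agrees, up to $PC^{-1/6}$, with the vector field (3) evaluated at $W$. That field is $Kb_j^{T-2}$-Lipschitz on this ball. So $e_j=\max_l\|W_l(j)-\beta V_l(\tau_j)\|$ satisfies

$$e_{j+1}\le(1+Kh_jb_j^{T-2})e_j+Ph_jC^{-1/6}+Ph_j^2 ,$$

the last term being the Euler discretization error. By induction $e_j\le PC^{-1/6}\le b_j$, which also maintains the norm bound.

**Step 2: on $\Omega_t$, $W(t+1)$ is a $P$-Lipschitz function of the initialization.** As in stability arguments such as [21], we use convexity of the loss, here as a function of the logits. Take two runs in $\Omega_t$ at an epoch $j\le t$, and let $\delta$ denote differences between them. The forward recursion gives $\|\delta H_l\|_F\le\|\delta U_l\|_F\le Kb_j^{l-1}\|\delta W\|_F$.

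Write $\delta H_l=\phi'(U_l)\circ\delta U_l+R_l$. Both runs have preactivations bounded by $\zeta$, so $|R_l|\le\zeta(\delta U_l)^2$ entrywise. Expanding layer by layer gives the identity

$$\langle G,\delta Z\rangle=\langle D,\delta W\rangle+\sum_{l\ge2}\langle B_l,\delta W_l\,\delta H_{l-1}\rangle+\sum_{l<T}\langle W_{l+1}^\top B_{l+1},R_l\rangle .$$

In absolute value, the first sum is at most $Kg_jb_j^{T-2}\|\delta W\|_F^2$. The second is at most $P\zeta g_j\|\delta W\|_F^2$, which is smaller. The same estimate holds when we expand around the other run. Convexity of the cross-entropy gives $\langle\delta G,\delta Z\rangle\le0$. Subtracting the two expansions yields

$$\langle\delta D,\delta W\rangle\le Kg_jb_j^{T-2}\|\delta W\|_F^2 .$$

The Hessian of the loss of one column has trace at most twice the probability assigned to wrong classes. This is at most $Kg_j$ on the segment between the two logit matrices. Thus $\|\delta G\|_F\le Kg_j\|\delta Z\|_F$, and the backward recursion gives $\|\delta D\|_F\le Pg_j\|\delta W\|_F$.

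One epoch therefore multiplies $\|\delta W\|_F^2$ by at most $1+Kh_jb_j^{T-2}+Ph_j^2$. The product of these factors is at most $P$.

**Step 3: $\Omega_{t+1}$ is almost all of $\Omega_t$.** Assume $\Pr(\Omega_t)\ge1/2$. Consider the matrices $Z$, $FF^\top$, $U_l$ and $(W_T\cdots W_{l+1})^\top$ at epoch $t+1$. On $\Omega_t$, their columns have norm at most $P$ by Step 1, and their entries are $P$-Lipschitz by Step 2.

Apply an even permutation to the classes, on inputs and outputs together, or to the units of one hidden layer. This preserves the initial law, the dynamics and $\Omega_t$. Conditionally on $\Omega_t$, the diagonal entries of $Z$ therefore share one law, and so do its off-diagonal entries. The same holds for $FF^\top$. In each of the other matrices, all entries share one law.

By the column bound, every entry outside the two diagonals has conditional second moment at most $P/C$. Its median is then at most $\zeta/2$ in absolute value. Using (4) with $x=\zeta/2$ and a union bound,

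$$\Pr(\Omega_t\setminus\Omega_{t+1})\le\exp(-C^{1/4}).$$

This also applies to $t=-1$. Summing over $t\le\exp(C^{1/5})$ proves (a) and the first part of (b). The second part follows from $Z\approx F\approx\beta^T\Phi$.

**Step 4: the radius.** Consider an attack of size $\epsilon\le1/\|a_u\|\le d^{T/2}$. Each resulting preactivation vector $\tilde U_{l,v}$ has norm at most $P$. Telescoping over the layers, the logits at $u$ are

$$F\tilde X^\top a_u+\sum_{l<T}\sum_v(\widehat A^{\,T-l})_{uv}\,W_T\cdots W_{l+1}\big(\phi(\tilde U_{l,v})-\tilde U_{l,v}\big).$$

We have $\|\phi(y)-y\|_1\le\|y\|^3$, and $\widehat A$ is stochastic. By (5), each entry of the double sum is at most $P\zeta$. Taking $\tilde X=X$ gives $\|Z-F\|_{\max}\le P\zeta$.

As the attack varies, $(\tilde X-X)^\top a_u$ fills the ball of radius $\epsilon\|a_u\|$. By (5), any two rows of $F$ are at squared distance $2\|F\|_F^2/C+O(\zeta)$. Under the hypothesis of (c), $\|F\|_F^2/C\ge1/P$. The smallest margin that the attacker can reach is therefore

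$$\gamma_t-\epsilon\|a_u\|\sqrt{2/C}\,\|F\|_F+O(P\zeta).$$

Solving for $\epsilon\|a_u\|$ gives (c). The solution lies in the range considered, since $\operatorname{tr}\Phi\le\sqrt C\|\Phi\|_F$. ∎

## C Proof of Theorem 3 and Corollary 4

**Solving the reference flow.** Let $\hat V$ solve (3) with $I$ in place of $\Pi$. Both flows have layer norms at most $s(\tau)$, by comparison with $s'=s^{T-1}$. Define $\tau_{\max}$ by $s(\tau_{\max})=S^4$. Since $\int_0^\tau s^{T-2}=\log s(\tau)$, Lemma 8 applies with $\bar s=s$. Since $\|I-\Pi\|_F=1$, Grönwall's inequality gives $\|V-\hat V\|_F\le P$ up to $\tau_{\max}$.

Put $Q_l=O_l\cdots O_1$, $Q_0=I$ and $Q=Q_T$. Let $y(\tau,\theta)$ solve $y'=e^{-i\theta}\bar y^{\,T-1}$ with $y(0)=1$. Apply this function to the eigenvalues $e^{i\theta}$ of $Q$ to obtain a matrix $Y$. It is real, and $Y$, $Y^\top$ and $Q$ commute. Substitution shows that

$$\hat V_l=Q_lYQ_{l-1}^\top .$$

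The product $\hat\Phi=\hat V_T\cdots\hat V_1$ is thus normal, with eigenvalues $e^{i\theta}y^T$. Their derivative is $T|y|^{2T-2}$, so they equal $z(\tau,\theta)$.

The expected 1-Wasserstein distance between the spectral measure of $Q$ and the uniform law on the circle is $O(C^{-2/3})$ [22]. So this distance is at most $\zeta$ with probability $1-o(1)$. Up to $\tau_{\max}$, both $y$ and $z$ are bounded by $P$ and are $P$-Lipschitz in each variable. Hence

$$\frac{\operatorname{tr}\Phi}{C}\approx\mu,\qquad\frac{\|\Phi\|_F^2}{C}\approx\nu\ge\frac12,\qquad\frac{\|V_l\|_F^2}{C}\approx\frac1\pi\int_0^\pi|z|^{2/T}d\theta .\tag{6}$$

The Wasserstein bound also puts at least $C/P$ eigenvalues of $Q$ so near $1$ that $|z|\ge s^T-1/S$. If $\|\Phi\|\le s^T-2/S$, then $\|\Phi-\hat\Phi\|_F^2\ge C/P$, contradicting $\|\Phi-\hat\Phi\|_F\le P$. Thus $\|\Phi\|=(1+o(1))s^T$.

**Matching the clocks.** Lemma 8(b) and (6) give $\gamma_t\approx\beta^T\mu(\tau_t)$. Each step of $\tau_t$ is at most $P/C$. Summing the increments of $\Theta$, we get

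$$\Theta(\tau_t)=\eta\beta^{T-2}\,t\,\big(1+O(PC^{-1/6})\big)\tag{7}$$

as long as $\tau_t\le\tau_{\max}$.

The function $s$ takes time at least $1/P$ to go from $S^4/4$ to $S^4/2$, and again to reach $S^4$. On the first of these intervals $\beta^T\mu\ge cS^{T+4}$, by Lemma 2. So $\Theta$ exceeds $\exp(S^{T+2})$ when $s=S^4/2$. By (7) and induction, both $\tau_t$ and $\tau(t)$ stay below that point for all $t\le t_{\max}$.

Since $\Theta$ is convex and $\Theta(0)=0$, (7) implies $\tau_t\approx\tau(t)$. The claims on radii and logits follow from Lemma 8 and (6). For a linear GCN, $\mathcal R_\epsilon[f]=\epsilon\|F\|$, because the powers of $\widehat A$ have norm $1$. Finally $F\approx\beta^T\Phi$. This proves Theorem 3.

**The corollary.** Write $\gamma=\beta^TM(t)$. Both $\gamma$ and $M(t)$ change by at most $P/C$ per epoch. In all three parts $\rho_T(M(t))\ge1/P$, so the error $C^{-1/7}$ is negligible.

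The loss is $(1+o(1))\log(1+(C-1)e^{-\gamma})$. It first reaches $1$ when $\gamma=\log C+O(1)$, which happens within $PC$ epochs. Lemma 2 now gives part 1.

For $t\ge C^2$, the bound $\Theta\le P(e^\gamma+C)$ gives $\gamma\ge\log t-\log P$. Since $\beta^T\mu$ is $P$-Lipschitz, also $\Theta\ge e^{\gamma-1}/P$. Hence $\gamma\asymp\log t$, and Lemma 2 gives part 2.

In particular $M(t_{\max})\ge cS$. For $T\ge3$, $\rho_T$ vanishes at $0$ and at infinity, so it has a maximizer, and $M(t)$ passes within $o(1)$ of it. This gives part 3. ∎

## D Proof of Theorem 5

Let $L=C\mathcal L=\sum_iL_i$ be the sum of the class losses. Put $\lambda=\log(1/L)$ and $N^2=\sum_l\|W_l\|_F^2$.

**The weights are small at $t_{\max}$.** At this epoch $\lambda\sim\beta^TM\asymp S^{T+1}$ and $M\ge cS$. Use the notation of Appendix A, and let $q=4/(3T)$. Then $q<1/2$ and $q\le2p/T$. By (2) and the boundedness of $z$ away from $\theta=0$,

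$$\int_0^\pi|z|^{2/T}d\theta\le K\Delta^{q-2p/T}\int_0^\pi\theta^{-2q}\,d\theta\le KM^{2/T}\Delta^{1/(3T)} .$$

Also $\Delta\le KM^{-2/5}$. With $\delta=S^{-1/(8T)}$, Lemma 8(a) and (6) give

$$N^2\le\delta\,C\,(\lambda-3)^{2/T},\qquad\lambda\ge S .\tag{8}$$

**Gradient descent preserves (8).** We adapt the margin monotonicity argument of Lyu and Li [23] to a constant learning rate. Assume (8). Every margin $Z_{ii}-Z_{ji}$, $j\ne i$, is at least $\lambda-1$, and so $N\ge1$. Let $p_{ji}$ be the softmax probabilities. By homogeneity,

$$\langle W,-\nabla L\rangle=T\sum_i\sum_{j\ne i}p_{ji}(Z_{ii}-Z_{ji})\ge T(\lambda-1)\sum_i(1-e^{-L_i})\ge T(\lambda-2)L .$$

Hence $\|\nabla\lambda\|_F\ge T(\lambda-2)/N$.

The first two derivatives of $L_i$ in the logits have norm at most $2L_i$. So the first two derivatives of $\lambda$ in the weights have norm at most $KN^{2T}$ within distance $1$ of $W$. By (8), $KN^{2T}L\le e^{-2\lambda/3}$.

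The update is $(\eta L/C)\nabla\lambda$. Call its length $\ell$, so that $\ell\le e^{-2\lambda/3}$. By Taylor's theorem, the new values $\lambda_+$ and $N_+$ satisfy

$$\lambda_+-\lambda\ge(1-e^{-\lambda/2})\frac{T\ell}{N}(\lambda-2),\qquad\frac{N_+^T}{N^T}\le1+(1+e^{-\lambda/2})\frac{T\ell}{N}.$$

As $(\lambda-2)(1-e^{-\lambda/2})\ge(\lambda-3)(1+e^{-\lambda/2})$, neither $\lambda$ nor $(\lambda-3)/N^T$ decreases. Thus (8) holds forever. If $\lambda$ stayed bounded, so would $N$, and the increments of $\lambda$ would be bounded below. Therefore $\lambda\to\infty$.

**Small weights force a small radius.** For an integer $r\ge1$, the $(r+1)$-st singular value of each layer is at most $N/\sqrt r$. So the $(Tr+1)$-st singular value of $F=Z$ is at most $(N^2/r)^{T/2}$. By (8), this is at most $(\lambda-1)/4$ for some $r\le K\delta C$.

Let $E$ be the projection onto the top $Tr$ right singular vectors of $F$. For classes $i\ne j$, put $v=F^\top(e_i-e_j)$. Then $\langle v,e_i\rangle\ge\lambda-1$, while $\|(I-E)v\|\le(\lambda-1)/2$. It follows that

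$$\langle v,e_i\rangle\le2\langle v,Ee_i\rangle\le2\|v\|\,\|Ee_i\|.$$

Every node of class $i$ thus has radius at most $2\|Ee_i\|$. The average of $\|Ee_i\|^2$ over the classes is $Tr/C\le K\delta$. ∎

## E Proof of Theorem 6

In this appendix $n=C-1$ and $\omega=k^{-1/2}$. The flow (3) leaves $V_1\mathbf 1$ and $\mathbf 1^\top V_3$ fixed. Restricting inputs and outputs to $\mathbf 1^\perp$ changes $\Phi$ by a matrix of rank at most two. Its norm will be at most $P$, so it is negligible in Lemma 8. Write $A$, $N$, $B^\top$ for the three restricted layers. Then

$$A'=N^\top B,\qquad B'=NA,\qquad N'=BA^\top,\qquad\Phi=B^\top NA .$$

The matrices $D_0=B^\top B-A^\top A$, $D_1=N^\top N-AA^\top$ and $D_2=NN^\top-BB^\top$ are conserved. With $H=A^\top A$,

$$H'=\Phi+\Phi^\top,\qquad\Phi'=3H^2+\big[2D_0H+HD_0+D_0^2+A^\top D_1A+B^\top D_2B\big].\tag{9}$$

When the initial norms are bounded, the bracket and the squared layer norms are $O(1+\|H\|)$.

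We use two facts about a standard Gaussian $n'\times n$ matrix $Y$ with $n'\ge n$. Its singular values are within $\sqrt n+v$ of $\sqrt{n'}$, except with probability $2e^{-v^2/2}$ [24]. If $n\to\infty$ and $n'/n\to\infty$, the spectral measure of $(Y^\top Y-n'I)/(2\sqrt{nn'})$ tends to the semicircle law on $[-1,1]$ [25].

**Step 1: block form.** We use a block version of the reduction in [26]. Rotate the two hidden layers so that $A$ and $B$ vanish below their first $n\times n$ block, and that block is positive semidefinite. Then $N$ is still an independent Gaussian matrix.

Rotate the last $m-n$ rows of $N$ to reduce its first block column, below the diagonal, to one positive semidefinite block. Do the same with the columns for the first block row. The remaining corner is again independent and Gaussian, so we can repeat.

This makes $N$ block tridiagonal, and all nonzero blocks of $A$, $B$, $N$ are independent. The diagonal blocks of $N$ have $\mathcal N(0,1/m)$ entries. The blocks $N_{j+1,j}$ and $N_{j,j+1}$ have the law of $(Y^\top Y/m)^{1/2}$ with $n'=(k-j)n$. So do the blocks of $A$ and $B$, with $j=0$. With probability $1-o(1)$,

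$$V(0)=v\otimes I_n+E,\qquad\|E\|\le K\omega,$$

where the norm of a triple is its largest layer norm. Here $v$ is a network with scalar input and output and width $k$. Its outer layers are $e_1$. Its middle layer is tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{1-j/k}$.

**Step 2: the scalar flow.** Let $h$ be the value of $H$ along the flow $v(\tau)$. Then $h(0)=1$ and $h'(0)=0$. By (9), $h''=6h^2+O(h)$. Also $h''=2(\|NA\|^2+h^2+\|N^\top B\|^2)\ge2h^2$. So $h$ blows up at a time $\tau_*$ that lies between two positive absolute constants.

Integrating gives $h'^2=4h^3+O(h^2)$. With $\Delta=\tau_*-\tau$, a second integration yields

$$h=\Delta^{-2}+O(1),\qquad h'=2\Delta^{-3}+O(\Delta^{-1}),\qquad\|v(\tau)\|\le\Delta^{-1}+K .$$

**Step 3: linear response.** Let a superscript $1$ denote the first-order variation in $E$. The vector field is quadratic, and its derivative along $v\otimes I$ has norm at most $2/\Delta+K$. Grönwall's inequality gives $\|V^1\|\le K\|E\|\Delta^{-2}$. For a large constant $R$ and $\Delta\ge R\omega$, it also gives

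$$\|V-v\otimes I\|\le K\omega\Delta^{-2},\qquad\|V-v\otimes I-V^1\|\le K\omega^2\Delta^{-3}.\tag{10}$$

Linearizing (9), we obtain $(H^1)''=12\Delta^{-2}H^1+O(\|E\|\Delta^{-3})$. The homogeneous solutions are $\Delta^{-3}$ and $\Delta^4$. By variation of constants,

$$H^1=2\Lambda\Delta^{-3}+O(\|E\|\Delta^{-1}),\qquad(H^1)'=6\Lambda\Delta^{-4}+O(\|E\|\Delta^{-2}),\tag{11}$$

where $\Lambda$ is symmetric, linear in $E$, and of norm at most $K\|E\|$.

**Step 4: approaching the blow-up.** The matrix $\bar H=(\Delta I-\Lambda)^{-2}$ solves $\bar H''=6\bar H^2$. Fix $\delta>0$, then take $R$ large, and then $k$ large. Use the variable $y=(\Delta-\lambda_{\max}(\Lambda))/\omega$, and put $J=\omega^2(H-\bar H)$.

At $\Delta=R\omega$, (10) and (11) give $\|J\|\le KR^{-4}$ and $\|\partial_yJ\|\le KR^{-5}$. By (9),

$$\|\partial_y^2J\|\le(12y^{-2}+6\|J\|)\|J\|+K\omega^2(1+y^{-2}+\|J\|).$$

The function $j(y)=K_1R^{-1/2}y^{-7/2}$ satisfies $j''=\frac{63}{4}y^{-2}j$. For a large absolute constant $K_1$, it dominates the initial data. With our order of choices, it is a supersolution down to $y=\delta$. Integrating twice, we get $\|J\|\le j$ and $\|\partial_yJ\|\le|j'|$ on that range.

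By (9), the antisymmetric part of $\Phi$ has norm at most $K/(\delta\omega)$. Consequently, for $y\ge\delta$ and $\Delta\le R\omega$,

$$\|\Phi-(\Delta I-\Lambda)^{-3}\|\le\big(K_\delta R^{-1/2}+o(1)\big)\Delta^{-3}.\tag{12}$$

Until $y=\delta$, all layers have norm at most $K/(\Delta-\lambda_{\max}(\Lambda))$.

**Step 5: the spectrum of $\Lambda$.** For a unit vector $\xi$, replace each block $X$ of $V^1$ by the number $\xi^\top X\xi$. The result solves the linearized scalar flow. Hence

$$\Lambda=\sum_ic_i\,\frac{E_i+E_i^\top}{2},$$

where $i$ runs over the blocks of Step 1, and $c_i$ is the scalar value of $\Lambda$ for a unit perturbation of coordinate $i$. These deterministic coefficients have three properties.

- *They are nonnegative and $\sum_ic_i\le K$.* The linearized scalar flow has nonnegative coefficients. Perturbing all these coordinates by $1$ is a perturbation of norm at most $3$.
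- *They satisfy $\sum_ic_iv_i=\tau_*$.* Scaling the initial point by $\alpha$ turns $h(\tau)$ into $\alpha^2h(\alpha\tau)$. Differentiate at $\alpha=1$.
- *Their tails are small, uniformly in $k$.* Fix $\Delta$. The $q$-step Euler schemes for the scalar flow and its linearization converge as $q\to\infty$, uniformly in $k$. In these schemes the outer layers are supported on the first $q+1$ coordinates, so perturbing middle entries with both indices above $q+1$ does not change $h$. By (11), the sum of the corresponding $c_i$ is at most $K\Delta^2$ plus a term that vanishes as $q\to\infty$. Here $\Delta$ is arbitrary.

For each fixed block, $(E_i+E_i^\top)/(2\omega)$ is invariant in law under orthogonal conjugation. Its spectral measure tends to the semicircle law on $[-2\sigma_i,2\sigma_i]$, and its extreme eigenvalues tend to the endpoints. For diagonal blocks of $N$ it is a multiple of a Gaussian Orthogonal Ensemble (GOE) matrix, with $\sigma_i^2=1/2$. For the other blocks we use the two facts above, with $\sigma_i^2=1/4$.

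Keep the eigenvectors of each such block, and replace its ordered eigenvalues by those of an independent GOE matrix of the same scale. This changes the block by $o(1)$ in norm and makes it a GOE matrix. Sums of independent GOE matrices are GOE. Put $a^2=\sum_ic_i^2\sigma_i^2$. The three properties show that $a$ lies between two positive absolute constants. They also show that the spectral measure of $\Lambda/(a\omega)$ tends in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$, with extreme eigenvalues tending to $\pm2$.

**Step 6: conclusion.** Apply Lemma 8 with

$$\tau_{\max}=\tau_*-(2a+3\delta)\omega,\qquad\bar s=\frac{K}{\Delta-(2a+\delta)\omega}.$$

It gives $M_t\approx\operatorname{tr}\Phi/n$. Each epoch advances $\tau_t$ by at least $e^{-P}$ and at most $P/C$. The range of the lemma therefore includes an epoch with $\tau_t$ within $P/C$ of $\tau_{\max}$.

If $\Delta\ge R\omega$ and $M_t\ge1$, then (10) gives $\Phi=(h'/2)(I+O(1/R))$. Both the radius and the claimed formula are then $1/\sqrt2+O(1/R)+o(1)$.

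Otherwise put $\chi=\Delta/(a\omega)>2$. Differentiating $\int(\chi-\lambda)^{-1}d\,\mathrm{sc}(\lambda)=(\chi-\sqrt{\chi^2-4})/2$ gives

$$\int\frac{d\,\mathrm{sc}(\lambda)}{(\chi-\lambda)^3}=\frac1{(\chi^2-4)^{3/2}},\qquad\int\frac{d\,\mathrm{sc}(\lambda)}{(\chi-\lambda)^6}=\frac{\chi(\chi^2+3)}{(\chi^2-4)^{9/2}} .$$

By (12) and Lemma 8(c), up to relative errors $K_\delta R^{-1/2}+o(1)$,

$$w=\frac1{\chi^2-4},\qquad r_u^2=\frac{(\chi^2-4)^{3/2}}{2\chi(\chi^2+3)}=\frac1{2(1+7w)\sqrt{1+4w}} .$$

Choose $\delta$ so small that $M_t$ exceeds $xk^{3/2}$ before $\tau_{\max}$. Letting $C\to\infty$ and then $R\to\infty$ finishes the proof. ∎

## F Proof of Proposition 7

Absorb the prototypes into $O_1$, and let $Q_l=O_l\cdots O_1$. We show by induction that

$$W_l=Q_l\big(x_t\Pi+\beta(I-\Pi)\big)Q_{l-1}^\top\quad(l<T),\qquad W_T=y_t\,\Pi\,Q_{T-1}^\top,$$

with $x_0=\beta$ and $y_0=0$. Given this form, $Z=y_tx_t^{T-1}\Pi$, so $G=g_t\Pi$ for some $g_t>0$. One epoch preserves the form, with

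$$x_{t+1}=x_t+\frac{\eta g_t}{C}\,y_tx_t^{T-2},\qquad y_{t+1}=y_t+\frac{\eta g_t}{C}\,x_t^{T-1}.$$

For $t\ge1$, $Z$ is therefore a positive multiple of $\Pi$. The matrix $\Pi$ has all margins equal to $1$, and its rows are $\sqrt2$ apart. Every node thus has radius $1/\sqrt2$. ∎
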